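# The Capacity Pre-Log of an Oversampled Split-Step Fourier Channel with Fixed Block Length and Short Segments

Claude

*Autonomous unpublished manuscript*

**Abstract**—The high-power capacity of the lossless split-step Fourier channel with a band-limited transmitter and a band-limited receiver is determined to within $O(\log\log \mathrm{SNR})$. Dispersion and distributed noise are included. The number $L$ of samples per block is arbitrary but fixed, and the number of segments is at least $\mathrm{SNR}^4$, which covers the continuous-space limit. If both terminals use $N$ of the $L$ frequency bins, the capacity pre-log per bin is within $1/(2N)$ of $\min\{1/2,(1-L/(3N))^+\}$. Hence, threefold oversampling removes the logarithmic growth found at the Nyquist rate, and the capacity is then of order $\log\log\mathrm{SNR}$. Independent Gaussian symbols lose the logarithmic growth already at twofold oversampling. In the same model, no user of a wavelength-multiplexed network with three or more equally wide channels can exceed the rate $O(\log\log\mathrm{SNR})$, whichever codes are used. The results concern the sampled channel and are not claimed for the continuous-time nonlinear Schrödinger equation.

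## I. Introduction

How fast the capacity of a nonlinear and dispersive optical fiber grows with the launch power is a long-standing question. For the split-step Fourier (SSF) discretization of the nonlinear Schrödinger equation (NLSE), the capacity per sample is at most $\log(1+\mathrm{SNR})$, where SNR is the signal-to-noise ratio [1]. Without dispersion, it grows as $(1/2)\log\mathrm{SNR}$ [2], [3].

Keykhosravi, Agrell, and Durisi [4] showed that Gaussian inputs achieve at least $c+(1/2)\log K$ bits per sample at high power on the SSF channel with $K$ segments. The rate is therefore unbounded if $K$ grows with the power. Sefidgaran and Yousefi [5] obtained the lower bound $(1/2)\log(1+\mathrm{SNR})-1/2+o(1)$ for $K\ge \mathrm{SNR}^{2/3}$. The rather different case of fixed $K$ is studied in [6].

In both [4] and [5], the terminals have access to every frequency bin of the simulation, so the signal cannot broaden out of the receiver's band. Simulations normally leave room for broadening by oversampling, and the effect of doing so on the capacity was left open in [4]. For zero dispersion, an upper bound with a band-limited receiver is given in [7].

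The same issue arises in wavelength-division multiplexing (WDM), where each receiver observes only a part of the spectrum. The classical achievable rates peak at a finite power [8], [9]. However, these are lower bounds, and they depend on what the other users do [10]. In simplified models, coordinated constellations restore logarithmic growth [11]. Whether a limit holds for all coding schemes is discussed as an open problem in [12].

*Contributions:* We consider the lossless SSF channel with a fixed number of samples per block and $K\ge\mathrm{SNR}^4$ segments. We find its capacity pre-log for every transmitter bandwidth and every receiver bandwidth. For equal bandwidths and oversampling factor $\rho$, the pre-log is, up to rounding, $1/2$ for $\rho\le 3/2$, then $1-\rho/3$, and zero for $\rho\ge3$. It is achieved by Gaussian signals that are forced to vanish at a fixed set of samples. We also show that, in this model, WDM with three or more equally wide channels has pre-log zero under every coding scheme, whereas time-division multiplexing attains pre-log $1/2$.

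The paper is organized as follows. Section II defines the channel, Section III states the bounds, and Section IV evaluates them in an example. Appendix A collects the tools needed for the proofs in the remaining appendices.

*Notation:* Discrete entropy, differential entropy, and relative entropy are denoted by $H(\cdot)$, $h(\cdot)$, and $\mathrm{KL}(\cdot\Vert\cdot)$. For a vector $v$, $|v|$ is the vector of absolute values, $\|v\|$ is the Euclidean norm, and $[v]$ is obtained by rounding down every real coordinate. We write $t^+=\max\{t,0\}$, and $\log$ has base two. The letter $c$ denotes positive constants that may change between occurrences. They depend only on the parameters $L$, $\mathsf H$, and $\Gamma$ defined below, and never on the power, on $K$, or on the input.

## II. Channel Model

### A. Continuous-Time Model

With ideal distributed amplification, the field $a(z,t)$ in a fiber of length $Z$ obeys

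$$\frac{\partial a}{\partial z}+j\frac{\beta_2}{2}\frac{\partial^2a}{\partial t^2}-j\gamma|a|^2a=n \tag{1}$$

where $\beta_2$ is the dispersion parameter, $\gamma>0$ is the nonlinear coefficient, and $n$ is the amplifier noise.

### B. Discrete-Time Model

We use the discretization of [1], [4]. A block consists of $L$ samples spaced by $\Delta_t$, and different blocks are affected by independent noise. Each of the $K$ segments has length $\Delta_z=Z/K$ and performs three operations.

1. *Nonlinear step:* sample $a_l$ is multiplied by $\exp(j\gamma\Delta_z|a_l|^2)$.
2. *Linear step:* the block is multiplied by $\mathsf F^\dagger\mathrm{diag}(e^{j\Delta_zf_l})\mathsf F$, where $\mathsf F$ is the unitary discrete Fourier transform and $f_l=(\beta_2/2)(2\pi/(L\Delta_t))^2\min\{l,L-l\}^2$.
3. *Noise addition:* an independent $\mathcal{CN}(0,(P_n/K)\mathsf I)$ vector is added.

Measure amplitudes in units of $\sqrt{P_n}$, and put $\Gamma=\gamma ZP_n$ and $\mathsf H=Z\mathsf F^\dagger\mathrm{diag}(f_l)\mathsf F$. With input $a_0=x$,

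$$a_k=\mathcal G(a_{k-1})+n_k,\qquad \mathcal G(a)=e^{j\mathsf H/K}\big(a_le^{j\Gamma|a_l|^2/K}\big)_l \tag{2}$$

where $n_k\sim\mathcal{CN}(0,\mathsf I/K)$. The map $\mathcal G$ is a diffeomorphism that preserves norm and volume. Our proofs apply to every Hermitian $\mathsf H$.

A *band* is a set of cyclically consecutive frequency bins. The input lies in the subspace $\mathcal T\subset\mathbb C^L$ of signals confined to a band of $N_{\rm t}$ bins. The receiver observes the Fourier coefficients of $a_K$ in a band of $N_{\rm r}$ bins, that is,

$$y=\sum_l a_{K,l}\,v_l\in\mathbb C^{N_{\rm r}}$$

where $v_l$ is the corresponding part of the $l$th column of $\mathsf F$. By the Vandermonde determinant, any $N_{\rm r}$ of the vectors $v_l$ are linearly independent, and a vector in $\mathcal T$ is determined by any $N_{\rm t}$ of its samples.

Let $S=P/P_n$ be the SNR at input power $P$. The capacity in bits per block is

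$$\mathcal C_K=\sup\{I(x;y):\ x\in\mathcal T,\ \mathrm E\|x\|^2\le LS\}. \tag{3}$$

The channel of [4] is the case $N_{\rm t}=N_{\rm r}=L$. It is proved in [1] that, for every input distribution and every $K$,

$$I(x;a_K)\le L\log\big(1+\mathrm E\|x\|^2/L\big). \tag{4}$$

Since $L$ stays fixed as the power grows, frequency components generated outside the simulated band are aliased into it. As in [4]–[6], the theorems below are therefore statements about (2) and not about (1).

## III. Bounds on the Capacity of the Oversampled SSF Channel

Throughout, we assume that

$$S\ge S_0\quad\text{and}\quad K\ge S^4 \tag{5}$$

where $S_0$ is a sufficiently large constant depending on $L$, $\mathsf H$, and $\Gamma$. We put $M=S^{2/3}$ and $\lambda=\ln M$, so that $K\ge M^6$ and $\log\lambda$ is of order $\log\log S$. Define

$$D(m)=\big(\min\{m,\ 2(m+N_{\rm t}-L)-1,\ 2N_{\rm r}-m\}\big)^+,\qquad D^*=\max_{0\le m\le L}D(m). \tag{6}$$

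The three terms have the following meaning for an input with $m$ nonzero samples. There are $m$ amplitudes. The transmitter bandwidth leaves $m+N_{\rm t}-L$ free complex parameters, whose common phase does not affect the amplitudes. Finally, the $m$ random output phases occupy $m$ of the $2N_{\rm r}$ real dimensions at the receiver.

We need three lemmas. The first says that the fiber nearly preserves each amplitude and spreads the output over all phases. This picture was developed in [5] for continuous input distributions escaping to infinity. A converse requires it for *every* input, including those with equal amplitudes, which resonate, and those with amplitudes of very different sizes.

**Lemma 1.** *Under (5), every deterministic $x\in\mathbb C^L$ with $\|x\|\le M$ satisfies*

$$\mathrm E\big(|a_{K,l}|-|x_l|\big)^2\le\lambda^c\quad\text{for all } l, \tag{7}$$

$$h(a_K)\ge\sum_l\log(1+|x_l|)-c\log\lambda. \tag{8}$$

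*Proof:* See Appendix B. ∎

For $x\in\mathbb C^L$, let $\ell_l=\lceil\log(1+|x_l|)\rceil$. For $t=1,2,\dots$, let $m_t$ be the number of samples with $\ell_l\ge t$.

**Lemma 2.** *Under (5), every deterministic $x\in\mathbb C^L$ with $\|x\|\le M$ satisfies*

$$h(y)\ge\sum_{t\ge1}\min\{m_t,2N_{\rm r}\}-c\log\lambda. \tag{9}$$

*Proof:* See Appendix C. ∎

**Lemma 3.** *Let $s\in\mathbb C^L$ be deterministic, and let $x$ be a random vector in $s+\mathcal T$ with finite second moment. Under (5),*

$$I(x;y)\le \mathrm E\sum_{t\ge1}D_s(m_t)+c\log\lambda+\frac{c\lambda}{M^2}\,\mathrm E\|x\|^2. \tag{10}$$

*Here $D_0=D$, and for $s\ne0$ the function $D_s$ is defined as in (6) with the term $-1$ deleted.*

*Proof:* See Appendix D. ∎

We first treat Gaussian inputs. Let $\mathcal A$ be a set of $m$ samples, where $L-N_{\rm t}<m\le L$, and let $\mathcal T_{\mathcal A}$ consist of the vectors in $\mathcal T$ that vanish outside $\mathcal A$. Put $\omega_l=e^{j2\pi l/L}$ and $d=m+N_{\rm t}-L$. If the transmit band starts at bin $k_0$, these vectors are

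$$x_l=u_l\,\pi(\omega_l),\qquad u_l=\omega_l^{k_0}\prod_{i\notin\mathcal A}(\omega_l-\omega_i) \tag{11}$$

where $\pi(\cdot)$ is a complex polynomial of degree less than $d$. Note that $u_l\neq0$ exactly when $l\in\mathcal A$.

**Theorem 1.** *Let $x$ be isotropic, circularly symmetric Gaussian on $\mathcal T_{\mathcal A}$ with $\mathrm E\|x\|^2=LS$. For fixed $L$ and under (5),*

$$\Big|I(x;y)-\frac{D(m)}2\log S\Big|\le c\log\log S. \tag{12}$$

*Proof:* Each $x_l$ with $l\in\mathcal A$ is $\sqrt S$ times a fixed nondegenerate Gaussian variable. Hence, the expected number of levels $t$ with $0<m_t<m$ is at most $c$, and the expected number with $m_t=m$ is at most $(1/2)\log S+c$. The upper bound now follows from (10). The lower bound is proved in Appendix E. ∎

The case $m=L$ corresponds to independent Gaussian symbols in the transmit band. The next theorem shows that the best choice of $m$ achieves the capacity pre-log.

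**Theorem 2.** *For fixed $L$, any $1\le N_{\rm t},N_{\rm r}\le L$, and under (5),*

$$\Big|\mathcal C_K-\frac{D^*}2\log S\Big|\le c\log\log S. \tag{13}$$

*Moreover, $D^*=0$ if and only if $L\ge N_{\rm t}+2N_{\rm r}-1$, and in this case*

$$\log\log S-\log\log\log S-c\le\mathcal C_K\le c\log\log S. \tag{14}$$

*Proof:* Theorem 1 gives the lower bound in (13). For the upper bound, use $\sum_tD(m_t)\le D^*(1+\log(1+\|x\|))$ in (10), and apply Jensen's inequality. By (6), $D(m)>0$ if and only if $L-N_{\rm t}+1\le m\le 2N_{\rm r}-1$, which gives the criterion for $D^*=0$. The lower bound in (14) is proved in Appendix F. ∎

The constants do not depend on $K$, so the bounds also hold in the continuous-space limit of [5], in which $K\to\infty$ before $S\to\infty$.

We finally consider a network. The users have independent messages and may code over arbitrarily many blocks, without feedback. The sum of their signals satisfies the power constraint in (3) on average over the blocks.

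**Theorem 3.** *Let $L$ be fixed and assume (5).*

*(a) Suppose that a user transmits and receives in a band of $N$ bins, where $L\ge3N-1$. Then its reliable rate is at most $c\log\log S$ bits per block, whichever codes the users employ. This remains true if the signals of all other users are revealed in advance to its transmitter and its receiver. In particular, the bound applies to every user of a WDM network with at least three disjoint, equally wide bands.*

*(b) Suppose instead that the users transmit and receive on disjoint sets of time samples. Then all users can simultaneously achieve $(1/2)\log S-c\log\log S$ bits per assigned sample.*

*Proof:* (a) Consider a code of rate $R$ over $B$ blocks with error probability $P_{\rm e}$. Let $s^B$ be the sum of the other users' signals, which is independent of the message. Fano's inequality and the independence of the noise across blocks give

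$$(1-P_{\rm e})BR-1\le\sum_{b=1}^BI\big(x^{(b)};y^{(b)}\,\big|\,s^B\big).$$

Given $s^B$, the input $x^{(b)}$ lies in $s^{(b)}+\mathcal T$. If $L\ge3N-1$, then $D_s$ vanishes identically for every $s$. Apply (10) and average. The last term of (10) is linear in the power, so its average is at most $c\lambda LS/M^2\le c$.

(b) Draw all samples independently and uniformly from $[0,\sqrt S]$, and let each receiver treat the other users as noise. Then $\|x\|\le M$, and (7) gives

$$I(x_l;|a_{K,l}|)\ge\log\sqrt S-h(|a_{K,l}|-x_l)\ge\tfrac12\log S-c\log\lambda.$$

Since the inputs are independent, the mutual information of a user is at least the sum of these terms over its samples. ∎

Three channels are needed in (a). If two users have $N=L/2\ge2$ bins each, Theorem 2 and time sharing give both a positive pre-log.

## IV. Numerical Example

Let $N_{\rm t}=N_{\rm r}=N$, and let $\rho=L/N$ be the oversampling factor. The minimum in (6) is at most $N$. It is also at most $2N-2L/3$, as one sees by averaging its last two terms with weights $1/3$ and $2/3$. Choosing $m=\max\{N,\lceil2L/3\rceil\}$ shows that the capacity pre-log per bin satisfies

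$$0\le\min\Big\{\frac12,\Big(1-\frac\rho3\Big)^+\Big\}-\frac{D^*}{2N}\le\frac1{2N}.$$

By Theorem 1, independent Gaussian symbols have pre-log exactly $(1-\rho/2)^+$. If the receiver instead observes all $L$ bins, then $D^*=\min\{L,2N-1\}$. Table I evaluates these formulas.

*Table I. Pre-log per transmitted bin for $N=1000$.*

| $\rho$ | Capacity, in-band receiver | Gaussian symbols, in-band receiver | Capacity, full-band receiver |
|---|---|---|---|
| 1 | 0.5 | 0.5 | 0.5 |
| 1.5 | 0.4995 | 0.25 | 0.75 |
| 2 | 0.333 | 0 | 0.9995 |
| 2.5 | 0.1665 | 0 | 0.9995 |
| $\ge3$ | 0 | 0 | 0.9995 |

For $\rho\ge3$, almost all degrees of freedom of the input survive the propagation, yet none can be read from the transmit band. For $3/2\le\rho<3$, the capacity pre-log is achieved by switching off about one third of the samples. The table shows asymptotic slopes only, since the constants $c$ and $S_0$ have not been estimated.

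## V. Conclusion

We determined the capacity pre-log of the lossless, dispersive SSF channel with band-limited terminals, for fixed block length and $K\ge\mathrm{SNR}^4$. In this setting, the logarithmic growth found at the Nyquist rate survives moderate oversampling and is replaced by double-logarithmic growth at threefold oversampling. A double-logarithmic upper bound also holds for WDM with three or more equally wide channels, under every coding scheme. Our constants depend on $L$. The cases in which the block duration or the sampling rate tends to infinity before the power are not covered.

## Appendix A: Preliminaries

### A.I. Quantization

Let $v$ and $v'$ be random vectors of dimension at most $c$, and let $A\ge2$. We have $h(v)\le H([v])$. If $\mathrm E\|v\|^2\le A$, the maximum-entropy bound gives $H([v])\le c\log A$. Applying this to $[v]-[v']$ shows that

$$\mathrm E\|v-v'\|^2\le A\quad\Longrightarrow\quad H\big([v]\,\big|\,[v']\big)\le c\log A. \tag{15}$$

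### A.II. Polynomial Maps

Let $V$ be a random vector with a density, having real coordinates and angular coordinates. A *polynomial* in $V$ means a polynomial in the real coordinates and in the cosines and sines of the angles. Let $\mu$ be the law of independent standard Gaussian coordinates and uniform angles.

A nonzero polynomial of degree $k$ in Gaussian variables is smaller than $\delta$ in absolute value with probability $O(\delta^{1/k})$ [13]. A uniform phase factor can be written as $w/w^*$ with $w$ complex Gaussian. Hence, every nonzero polynomial $J$ satisfies $\mathrm E_\mu|J|^{-t}<\infty$ for some $t>0$. The Donsker–Varadhan inequality

$$\mathrm E\log f(V)\le\mathrm{KL}(V\Vert\mu)+\log\mathrm E_\mu f, \tag{16}$$

which holds for every reference law $\mu$, then gives with $f=\max\{1,|J|^{-t}\}$

$$\mathrm E\big(\log(1/|J(V)|)\big)^+\le c\big(1+\mathrm{KL}(V\Vert\mu)\big). \tag{17}$$

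The constant depends on $J$, but only finitely many polynomials will be used.

Next, let $\Psi$ be a polynomial map into $\mathbb R^k$. Split $V=(V_1,V_2)$, where $V_1$ has $k$ coordinates, and suppose that $J=\det(\partial\Psi/\partial V_1)$ is not identically zero. By Bézout's theorem, for fixed $V_2$, each value of $\Psi$ has at most $c$ preimages with $J\ne0$. The change-of-variables formula therefore yields

$$h(\Psi(V))\ge h(V_1|V_2)+\mathrm E\log|J(V)|-c. \tag{18}$$

This way of bounding entropies comes from the study of noncoherent fading channels [14], [15].

### A.III. A Rank Lemma

**Lemma 4.** *Let $\mathcal A_0\subset\mathcal A$ be sets of samples with $|\mathcal A|+|\mathcal A_0|\le2N_{\rm r}$, and let $u_l\ne0$ for $l\in\mathcal A$. Let $\mathcal F\subset\mathbb R^{\mathcal A}$ be a subspace whose restriction to $\mathcal A_0$ is a bijection onto $\mathbb R^{\mathcal A_0}$. Then, for some angles $\vartheta_l$, the map*

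$$(f,\psi)\mapsto\sum_{l\in\mathcal A}u_le^{j\vartheta_l}(f_l+j\psi_l)v_l$$

*is injective on $\mathcal F\times\mathbb R^{\mathcal A}$.*

*Proof:* Allow $f$ and $\psi$ to be complex, put $\alpha=f+j\psi$ and $\beta=f-j\psi$, and consider

$$(f,\psi)\mapsto\Big(\sum_lu_l\zeta_l\alpha_lv_l,\ \sum_lu_l^*\zeta_l^{-1}\beta_lv_l^*\Big).$$

For $\zeta_l=e^{j\vartheta_l}$, this is the complexification of the given map. Its minors are Laurent polynomials in $\zeta$. It thus suffices to prove injectivity for one choice of nonzero complex numbers $\zeta_l$.

By the size assumption, $\mathcal A\setminus\mathcal A_0$ can be split into sets $\mathcal A_+$ and $\mathcal A_-$ with $|\mathcal A_0\cup\mathcal A_\pm|\le N_{\rm r}$. The values of $\alpha$ on $\mathcal A_0\cup\mathcal A_+$ and of $\beta$ on $\mathcal A_0\cup\mathcal A_-$ form a coordinate system, since they determine $f$ on $\mathcal A_0$, hence $f$, and hence $\psi$.

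Take $\zeta_l=1$, $t$, and $1/t$ on $\mathcal A_0$, $\mathcal A_+$, and $\mathcal A_-$, respectively. Replace the coordinates on $\mathcal A_+$ and $\mathcal A_-$ by $t\alpha_l$ and $t\beta_l$. As $t\to\infty$, the matrix of the map tends to a block-diagonal matrix. One block has the columns $u_lv_l$, $l\in\mathcal A_0\cup\mathcal A_+$, and the other has the columns $u_l^*v_l^*$, $l\in\mathcal A_0\cup\mathcal A_-$. Both have full column rank, so the map is injective for large $t$. ∎

## Appendix B: Proof of Lemma 1

We group the samples by size, decouple the groups, and then treat each group separately. An event is called *negligible* if its probability is at most $ce^{-\lambda^2/c}$. Recall that a continuous martingale starting at zero with quadratic variation at most $A$ reaches absolute value $t$ with probability at most $2e^{-t^2/(2A)}$.

### B.I. Interpolation and Grouping

Write $n_k=W(k/K)-W((k-1)/K)$, where $W$ is a standard Brownian motion in $\mathbb C^L$. For $k/K\le z\le(k+1)/K$, define

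$$a(z)=a_k+(Kz-k)\big(\mathcal G(a_k)-a_k\big)+W(z)-W(k/K).$$

Then $a(k/K)=a_k$. With $\mathcal K(a)=(j\Gamma|a_l|^2a_l)_l$, we have

$$\mathrm da=\big(\mathcal K(a)+j\mathsf Ha+u\big)\mathrm dz+\mathrm dW \tag{19}$$

for an adapted process $u$.

Suppose that, up to the present position, $\|a\|\le3M$ and $\|W(z)-W(\lfloor Kz\rfloor/K)\|\le K^{-1/3}$. Taylor's formula gives $K(\mathcal G(a_k)-a_k)=\mathcal K(a_k)+j\mathsf Ha_k+O(M^5/K)$. Moreover, $\|a(z)-a_k\|\le cM^{-2}$, and $\mathcal K$ has Lipschitz constant $cM^2$. Hence $\|u\|\le c$. The condition on $W$ fails somewhere in $[0,1]$ with probability at most $cK\exp(-K^{1/3}/c)$, which is negligible.

Put $R_0=\lambda^{4L+6}$. List $R_0$ and all $|x_l|>R_0$ in increasing order, and cut the list wherever the ratio of consecutive entries exceeds $8L$. Let $R_*\le cR_0$ be the largest entry of the first piece, and let $G_0=\{l:|x_l|\le R_*\}$. The other pieces define groups $G_1,\dots,G_J$ in increasing order. If $R_i$ is the largest amplitude in $G_i$, $i\geq1$, then all amplitudes in $G_i$ lie in $[R_i/c,R_i]$. Define

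$$\mathcal U=\big\{a:\ \big||a_l|-|x_l|\big|\le R_0\text{ for }l\notin G_0,\ \ \|a_{G_0}\|\le\|x_{G_0}\|+R_0\big\}.$$

Every $b$ within distance one of $\mathcal U$ satisfies $\|b\|\le3M$ and

$$\tfrac34|x_l|\le|b_l|\le\tfrac54|x_l|,\qquad|b_m|\le\tfrac12|b_l| \tag{20}$$

whenever $l\notin G_0$ and $m$ belongs to a lower group than $l$.

### B.II. Decoupling the Groups

Let $\mathsf E_i$ be the Hermitian matrix containing the entries of $\mathsf H$ that link $G_i$ to the lower groups $G_{<i}$. Put $\mathsf H_J=\mathsf H$ and $\mathsf H_{i-1}=\mathsf H_i-\mathsf E_i$, so that $\mathsf H_0$ is block diagonal. Define

$$\chi_i(b)=\sum_{l\in G_i}\sum_{m\in G_{<i}}\frac{2\,\mathrm{Im}(\mathsf H_{lm}b_l^*b_m)}{\Gamma(|b_m|^2-|b_l|^2)},\qquad\psi_i=j\frac{\partial\chi_i}{\partial b^*}.$$

The field $\psi_i$ involves only the coordinates in $G_i\cup G_{<i}$. By (20), its $k$th derivative is $O(R_i^{-1-k})$ for $k\le2$.

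Along the flow of $\mathcal K$, the product $b_l^*b_m$ has derivative $j\Gamma(|b_m|^2-|b_l|^2)b_l^*b_m$. Hence, $\chi_i$ has derivative $b^\dagger\mathsf E_ib$. Both $\mathcal K$ and $\psi_i$ are Hamiltonian fields, so their Lie bracket is the Hamiltonian field of this derivative:

$$\mathrm D\psi_i(b)[\mathcal K(b)]-\mathrm D\mathcal K(b)[\psi_i(b)]=j\mathsf E_ib. \tag{21}$$

Starting from $b^{(J)}=a$, define recursively

$$b^{(i-1)}=b^{(i)}-\psi_i(b^{(i)})+R_i^{-2}\mu_i,\qquad\mu_i(z)=R_i^2\int_0^z\mathrm D\psi_i(b^{(i)})\,\mathrm dW.$$

Let $\tau$ be the first position at which $a$ reaches the boundary of $\mathcal U$, the condition on $W$ fails, or some $\|\mu_i\|$ reaches $\lambda$. Up to $\tau$, we have $\|b^{(i-1)}-b^{(i)}\|\le c/R_i$, so all these processes stay within distance one of $a$. Each $\mu_i$ has quadratic variation at most $c$, and therefore reaches $\lambda$ with negligible probability.

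Suppose that $b=b^{(i)}$ satisfies (19) with $\mathsf H_i$ in place of $\mathsf H$ and with $\|u\|\le c\lambda$. By Itô's formula and (21), $b^{(i-1)}$ has noise term $\mathrm dW$ and drift

$$\mathcal K(b)-\mathrm D\mathcal K(b)[\psi_i]+j\mathsf H_{i-1}b+u-\mathrm D\psi_i[j\mathsf H_ib+u]-\tfrac14\nabla^2\psi_i$$

where $\nabla^2$ is the Laplacian. The last two terms are bounded by $c$, because $\mathsf H_i$ does not link $G_i\cup G_{<i}$ to the higher groups. By Taylor's formula, the first two terms equal $\mathcal K(b^{(i-1)})+O(1+\|\mu_i\|)$. Thus, $b^{(i-1)}$ satisfies (19) with $\mathsf H_{i-1}$ and a new $u$ of size at most $c\lambda$.

From now on, $b=b^{(0)}$. The value $b(0)$ is deterministic. Up to $\tau$, each group $G$ satisfies

$$\mathrm db_G=\big(\mathcal K(b_G)+j\mathsf H_Gb_G+u_G\big)\mathrm dz+\mathrm dW_G,\qquad\|u\|\le c\lambda,\quad\|b-a\|\le1 \tag{22}$$

where $\mathsf H_G$ is the diagonal block of $\mathsf H$ for $G$.

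### B.III. Proof of (7)

The first two drift terms in (22) preserve the norm. Hence, $(1+\|b_{G_0}\|^2)^{1/2}$ has drift at most $c\lambda$ and quadratic variation at most $c$. Outside a negligible event, it grows by at most $c\lambda$ before $\min\{\tau,1\}$.

Now fix a group $G=G_i$, $i\ge1$, with $n$ elements and $R=R_i$. We adapt Lochak's method of simultaneous approximation [16]. Put $I_l=|b_l|^2$, $\theta_l=\arg b_l$, and $Q=\lceil\lambda^4\rceil$. By Dirichlet's theorem, there are an integer $1\le q\le Q^n$ and a vector $k\in\mathbb Z^n$ such that $T=qQ^{-n-2}$ satisfies

$$|T\Gamma I_l(0)/R-2\pi k_l|\le2\pi/Q,\qquad l\in G.$$

Define

$$\nu=2\pi k/T,\qquad\Delta=1/(TQ)\in[Q,Q^{n+1}],\qquad p=I/R-\nu/\Gamma.$$

Then $\|p(0)\|\le c_1\Delta$, where $c_1=1+2\pi\sqrt L/\Gamma$. Also, $\Delta\le cR_0/\lambda^2$. Without $u$ and $W$, equation (22) reads $\dot\theta=R\,\partial_p\mathcal H$, $\dot p=-R\,\partial_\theta\mathcal H$, where

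$$\mathcal H=\nu\cdot p+\frac\Gamma2p\cdot p+V,\qquad V=R^{-2}\sum_{l,m\in G}\mathsf H_{lm}\sqrt{I_lI_m}\,e^{j(\theta_m-\theta_l)}.$$

Let $\mathcal D_s$ be the complex domain $\|p\|<sc_1\Delta$, $|\mathrm{Im}\,\theta_l|<s$. Since $I=I(0)+R(p-p(0))$ and $\Delta/R$ is small, $V$ is analytic and bounded by $c$ on $\mathcal D_6$. In Appendix B.V, we construct an analytic function $E$, real at real points, such that

$$\big|E-\tfrac\Gamma2p\cdot p\big|\le c\ \text{ on }\mathcal D_4,\qquad|\{E,\mathcal H\}|\le c\Delta e^{-\lambda^2/c}\ \text{ on }\mathcal D_3. \tag{23}$$

Here $\{f,g\}=\partial_\theta f\cdot\partial_pg-\partial_pf\cdot\partial_\theta g$.

Regard $E$ as a function of $b_G$. By (23) and Cauchy's estimates, its gradient is $O(\Delta)$ and its Hessian is $O(1)$ as long as $\|p\|\le2c_1\Delta$. Furthermore, $R|\{E,\mathcal H\}|\le1$, because $R\le e^\lambda$. By Itô's formula, $E$ has drift $O(\lambda\Delta)$ and quadratic variation at most $c\Delta^2$.

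For $\|p\|$ to reach $2c_1\Delta$, the function $E$ must increase by $(3/2)\Gamma c_1^2\Delta^2-c$. Since $\Delta\ge\lambda^4$, this happens before $\min\{\tau,1\}$ with negligible probability. Otherwise, each $|b_l|$ changes by at most $c\Delta$.

Both $c\Delta+2$ and $c\lambda+2$ are less than $R_0$. Hence, outside a negligible event, $a$ does not reach the boundary of $\mathcal U$ by position $\min\{\tau,1\}$. We conclude that $\{\tau\le1\}$ is negligible.

On $\{\tau>1\}$, we have $\big||a_{K,l}|-|x_l|\big|\le cR_0$ for all $l$. Since $\mathcal G$ preserves norms and the noise is isotropic, $\|a_K\|$ is distributed as $\|x+W(1)\|$, so $\mathrm E\|a_K\|^4\le cM^4$. The Cauchy–Schwarz inequality bounds the contribution of $\{\tau\le1\}$ by $c$, and (7) follows.

### B.IV. Proof of (8)

Let $\mathcal L$ be the union of the groups with $i\geq1$ and $R_i\ge R_0^3$. The other samples contribute at most $c\log\lambda$ to the sum in (8). Consider one such group, with $n$ elements and $R=R_i$. Put $q_l=|b_l|-|x_l|$, which is $O(R_0)$ up to $\tau$. In polar coordinates, (22) becomes

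$$\begin{aligned}\mathrm dq_l&=\big(R\alpha_l(\theta)+O(R_0)\big)\mathrm dz+\mathrm dB_l,\\ \mathrm d\theta_l&=\big(\Omega_l(q_l)+\beta_l(\theta)+O(R_0/R)\big)\mathrm dz+\mathrm dB_l'/|b_l|.\end{aligned} \tag{24}$$

Here $B_l$ and $B_l'$ are independent real Brownian motions with variance $z/2$, and

$$\alpha_l=\sum_{m\in G}\frac{|x_m|}R\mathrm{Re}\big(j\mathsf H_{lm}e^{j(\theta_m-\theta_l)}\big),\qquad\beta_l=\sum_{m\in G}\frac{|x_m|}{|x_l|}\mathrm{Re}\big(\mathsf H_{lm}e^{j(\theta_m-\theta_l)}\big).$$

The function $\Omega_l(q)$ equals $\Gamma(|x_l|+q)^2$ for $|q|\le|x_l|/2$. We extend it smoothly to $\mathbb R$ so that $R/c\le\Omega_l'\le cR$ and $\Omega_l'$ is constant on each tail.

We compare (24) with the system

$$\mathrm d\hat q=R\alpha(\hat\theta)\mathrm dz+\mathrm dB,\qquad\mathrm d\hat\theta=\big(\Omega(\hat q)+\beta(\hat\theta)\big)\mathrm dz \tag{25}$$

started at $(q(0),\theta(0))+(\xi,\xi')$. The perturbation $(\xi,\xi')$ is independent of everything else, and its density is a fixed smooth bump rescaled to radius $R^{-2}$. In Appendix B.VI, we show that the density $f_z$ of (25) on $\mathbb R^n\times\mathbb T^n$ satisfies

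$$\int f_z^2\le cz^{-n}\qquad\text{for }c(\ln R)/R\le z\le1. \tag{26}$$

Define $\tilde q=q+\xi$, and let $\tilde\theta$ solve the second equation of (25), driven by $\tilde q$ and started at $\theta(0)+\xi'$. Let $\tau'\le\tau$ include the additional stopping rule that $R|\int\mathrm dB_l'/|b_l||$ reaches $\lambda$ for some $l\in\mathcal L$. The event $\{\tau'\le1\}$ is negligible.

Up to $\tau'$, Gronwall's inequality gives $\|\tilde\theta-\theta\|\le cR_0/R$. Consequently, $(\tilde q,\tilde\theta)$ solves (25) with an additional adapted drift of size at most $cR_0$ in the first equation. After $\tau'$, we continue it according to (25).

Carry out this construction for all groups in $\mathcal L$, and let $z\in[z_0/2,z_0]$, where $z_0=R_0^{-2}$. Since $R\ge R_0^3$, the bound (26) applies. By Girsanov's theorem, the joint law of $(\tilde q,\tilde\theta)(z)$ has relative entropy $A\le cR_0^2z\le c$ with respect to the product $f$ of the densities $f_z$. Using (16) with reference density $f$, we get

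$$h(\tilde q,\tilde\theta)=-A-\mathrm E\log f(\tilde q,\tilde\theta)\ge-2A-\log\int f^2\ge-c\log\lambda.$$

Let $\zeta=(\lfloor\tilde q_l\rfloor,\lfloor|x_l|\tilde\theta_l\rfloor)_{l\in\mathcal L}$, with $\tilde\theta_l\in[0,2\pi)$. Then $H(\zeta)\ge\sum_{l\in\mathcal L}\log|x_l|-c\log\lambda$.

On $\{\tau'>1\}$, the value $[a(z)]$ leaves at most $(cR_0)^{2L}$ possibilities for $\zeta$. The complementary event has a negligible probability $\epsilon$. Since $\mathrm E\|\zeta\|^2\le cM^2$, it contributes at most $1+c\epsilon\log(cM^2/\epsilon)\le c$ to $H(\zeta\,|\,[a(z)])$. Therefore,

$$H([a(z)])\ge\sum_l\log(1+|x_l|)-c\log\lambda,\qquad z_0/2\le z\le z_0. \tag{27}$$

It remains to pass to the differential entropy at the output. Let $e_k(t)$ be the value of $2^{h/L}$ for $\mathcal G(a_{k-1})$ plus independent $\mathcal{CN}(0,t\mathsf I)$ noise. Costa's theorem [17] states that $e_k$ is concave in $t$. Put $\eta_k=2^{h(a_k)/L}$ and $\eta_0=0$. Since $\mathcal G$ preserves volume, $e_k(0)=\eta_{k-1}$, and so

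$$\eta_k=e_k(1/K)\ge(1-1/K)\eta_{k-1}+e_k(1)/K. \tag{28}$$

With an independent $n'\sim\mathcal{CN}(0,(1-1/K)\mathsf I)$, (15) gives

$$L\log e_k(1)=h(n')+I(a_k;a_k+n')\ge H([a_k])-c.$$

At least $Kz_0/4$ indices $k$ satisfy $z_0/2\le k/K\le z_0$. Iterating (28) and using $(1-1/K)^K\ge1/4$, we obtain $\eta_K\ge(z_0/16)\min_ke_k(1)$, where the minimum is over these indices. Together with (27), this proves (8).

### B.V. Proof of (23)

We use periodic averaging, as in [16], [18]. Let $\kappa=\lfloor\sqrt Q/c_2\rfloor$ for a large constant $c_2$, and let $V_0\le c$ bound $|V|$ on $\mathcal D_6$. Suppose that, after $i<\kappa$ symplectic changes of variables, the Hamiltonian on $\mathcal D_{6-i/\kappa}$ is $\nu\cdot p+A+B$, where

$$\nu\cdot\partial_\theta A=0,\qquad\big|A-\tfrac\Gamma2p\cdot p\big|\le2V_0(1-2^{-i}),\qquad|B|\le\epsilon_i=2^{-i}V_0.$$

This holds for $i=0$. Define

$$\bar B=\frac1T\int_0^TB(p,\theta+t\nu)\,\mathrm dt,\qquad\chi=\frac1T\int_0^Tt\,(B-\bar B)(p,\theta+t\nu)\,\mathrm dt.$$

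Since $T\nu\in2\pi\mathbb Z^n$, we have $\nu\cdot\partial_\theta\bar B=0$ and $\{\nu\cdot p,\chi\}=\bar B-B$. Also, $|\chi|\le T\epsilon_i$.

On $\mathcal D_{6-(i+1/2)/\kappa}$, Cauchy's estimates give $|\partial_\theta\chi|\le c\kappa T\epsilon_i$ and $|\partial_p\chi|\le c\kappa T\epsilon_i/\Delta$. As $\kappa^2T\le1/Q$, the Hamiltonian flow $\phi_t$ of $\chi$ maps $\mathcal D_{6-(i+1)/\kappa}$ into that domain for $|t|\le1$. Composition with $\phi_1$ turns the Hamiltonian into $\nu\cdot p+(A+\bar B)+B_+$, where

$$B_+=A\circ\phi_1-A+\int_0^1\big(B\circ\phi_1-B\circ\phi_t+\bar B\circ\phi_t-\bar B\big)\mathrm dt.$$

Each $f\in\{A,B,\bar B\}$ is bounded by $c\Delta^2$. Hence,

$$|\{f,\chi\}|\le c\kappa^2\Delta T\epsilon_i=c\kappa^2\epsilon_i/Q\le\epsilon_i/6$$

if $c_2$ is large. Thus $|B_+|\le\epsilon_i/2$, which completes the induction.

Let $\Psi$ be the composition of all $\kappa$ changes of variables, and let $A$ and $B$ be the final functions on $\mathcal D_5$. The displacements sum to at most $c\kappa T$. Running the flows backward therefore defines $\Psi^{-1}:\mathcal D_4\to\mathcal D_5$, and this map sends $\mathcal D_3$ into $\mathcal D_4$. Put $E=A\circ\Psi^{-1}$. The first bound in (23) holds because $\Delta\kappa T\le1$. The second follows from $\{E,\mathcal H\}=\{A,B\}\circ\Psi^{-1}$, Cauchy's estimates, and $\kappa\ge\lambda^2/c$.

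### B.VI. Proof of (26)

We combine a hypocoercive functional in the style of [19] with Nash's inequality. Density bounds that are uniform in a fast conservative drift were obtained for other systems in [20].

The drift in (25) has bounded derivatives of every positive order, and the initial density is smooth and compactly supported. Hence, $f=f_z$ is smooth and decays rapidly in $q$, together with its derivatives. It solves

$$\partial_zf+R\alpha\cdot\nabla_qf+\Omega\cdot\nabla_\theta f+\nabla_\theta\cdot(\beta f)=\tfrac14\nabla_q^2f.$$

In this subsection, norms and inner products are those of $L^2$. Put $X=\|\nabla_qf\|$, $Y=\|\nabla_\theta f\|$, $X_1=\|\nabla_q\nabla_qf\|$, $Y_1=\|\nabla_q\nabla_\theta f\|$, and $\Sigma=\|f\|^2+X^2+Y^2$.

Differentiating the equation in $q_l$ produces the source term $-\Omega_l'\partial_{\theta_l}f$. Differentiating it in $\theta_l$ produces $-R\,\partial_{\theta_l}\alpha\cdot\nabla_qf$ and terms with bounded coefficients. The drift has bounded divergence, so integration by parts gives

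$$\begin{aligned}(\|f\|^2)'&\le-X^2/2+c\|f\|^2,\\ (X^2+Y^2)'&\le-(X_1^2+Y_1^2)/2+cRXY+c\Sigma,\\ \langle\nabla_qf,\nabla_\theta f\rangle'&\le X_1Y_1/2-RY^2/c+cRX^2+c\Sigma.\end{aligned}$$

Define

$$\Phi=\|f\|^2+\frac\delta R\big(X^2+Y^2+\langle\nabla_qf,\nabla_\theta f\rangle\big)\ge\|f\|^2.$$

For a small constant $\delta>0$ and large $R$, the three inequalities imply $\Phi'\le-(X^2+Y^2)/c+c\|f\|^2$.

Since $\int f=1$, Nash's inequality [21] on $\mathbb R^n\times\mathbb T^n$ reads $\|f\|^{2+2/n}\le c\Sigma$. It follows that $\|f\|^{2+2/n}\le c(1+X^2+Y^2)$. Using also $\Phi\le\|f\|^2+c(X^2+Y^2)/R$, we obtain

$$\Phi'\le c-\frac1c\min\{\Phi^{1+1/n},R\Phi\}.$$

Initially, $\Phi\le R^c$. Hence, $\Phi$ has fallen to at most $R^n$ at some $z_1\le c(\ln R)/R$. Afterward, $\Phi'\le c-\Phi^{1+1/n}/c$, so $\Phi(z)\le c+c(z-z_1)^{-n}$. This proves (26).

## Appendix C: Proof of Lemma 2

Write $a_{K,l}=r_le^{j\theta_l}$. Then $h(a_K)=h(r,\theta)+\sum_l\mathrm E\log r_l$. By (7), each of the $2L$ coordinates of $(r,\theta)$ has entropy at most $c\log\lambda$, and $\mathrm E\log r_l\le\ell_l+c\log\lambda$. Comparison with (8) gives

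$$h(r,\theta)\ge-c\log\lambda,\qquad\mathrm E\log r_l\ge\ell_l-c\log\lambda. \tag{29}$$

Consequently, for every splitting $(V_1,V_2)$ of the coordinates of $(r,\theta)$,

$$h(V_1|V_2)\ge-c\log\lambda,\qquad\text{and in particular}\quad\mathrm{KL}(\theta\Vert\text{uniform})\le c\log\lambda. \tag{30}$$

Let $\mathcal A$ consist of the $\min\{L,2N_{\rm r}\}$ samples with the largest $\ell_l$. Choose $\mathcal A_0\subset\mathcal A$ with $|\mathcal A_0|=2N_{\rm r}-|\mathcal A|$. Let $V_1$ consist of the phases in $\mathcal A$ and the amplitudes in $\mathcal A_0$.

The Jacobian determinant of $y=\sum_lr_le^{j\theta_l}v_l$ with respect to $V_1$ equals $J(\theta)\prod_{l\in\mathcal A}r_l$, where $J$ is a polynomial. Lemma 4, with $u_l=1$ and $\mathcal F$ the space of vectors supported on $\mathcal A_0$, shows that $J$ is nonzero. Now (17), (18), (29), and (30) yield

$$h(y)\ge\sum_{l\in\mathcal A}\ell_l-c\log\lambda.$$

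The sum equals $\sum_t\min\{m_t,2N_{\rm r}\}$, which proves (9).

## Appendix D: Proof of Lemma 3

Revealing whether $\|x\|>M$ costs one bit. This event has probability $\epsilon\le\mathrm E\|x\|^2/M^2$. By (4), its contribution to the mutual information is at most

$$\epsilon L\log\Big(1+\frac{\mathrm E\|x\|^2}{\epsilon L}\Big)\le\frac{c\lambda}{M^2}\mathrm E\|x\|^2$$

because the left side increases with $\epsilon$. If $\|x\|\le M$, revealing the profile $(\ell_l)_l$ costs at most $c\log\lambda$ bits. Such partitions into logarithmic cells are also used in converses for fading channels (see, for example, [22]). We may thus assume that $\|x\|\le M$ and that the profile is fixed.

Let $\sigma=1$ if $s=0$, and $\sigma=0$ otherwise. Define

$$g_1(m)=\big(2(m+N_{\rm t}-L)-\sigma\big)^+,\qquad g(m)=\min\{m,g_1(m)\}.$$

We claim that, for every integer $t_0\ge0$, the vector $|x|$ can be described with error at most $c2^{t_0}$ using

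$$\sum_{t>t_0}g(m_t)+c\quad\text{bits}. \tag{31}$$

To see this, fix an integer $t_1\ge t_0$. The vector $x$ is a $c$-Lipschitz affine function of its $N_{\rm t}$ samples with the smallest $\ell_l$. Exactly $(m_t+N_{\rm t}-L)^+$ of these have $\ell_l\ge t$. Describing one of them with error $2^{t_1}$ takes $2(\ell_l-t_1)^++c$ bits.

If $s=0$, we may first rotate $x$ by a common phase so that, among these samples, one with the largest $\ell_l$ is real. This leaves $|x|$ unchanged and saves $(\ell_l-t_1)^+$ bits. Hence, in both cases, $\sum_{t>t_1}g_1(m_t)+c$ bits describe $|x|$ with error $c2^{t_1}$.

Refining each amplitude separately to error $2^{t_0}$ takes a further $\sum_{t_0<t\le t_1}m_t+c$ bits. The sequence $m_t$ is nonincreasing, and $g_1(m)>m$ if and only if $m>2(L-N_{\rm t})+\sigma$. We can therefore choose $t_1$ so that each level contributes $g(m_t)$, which proves (31).

Next, quantize each output phase $\theta_l$ into $2^{(\ell_l-t_0)^+}$ equal arcs. This takes $\sum_{t>t_0}m_t$ bits. By (7), the two descriptions together determine $a_K$, and hence $y$, with mean squared error at most $4^{t_0}\lambda^c$. The maximum-entropy bound for the error gives

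$$h(y)\le\sum_{t>t_0}\big(m_t+g(m_t)\big)+2N_{\rm r}t_0+c\log\lambda.$$

Since $m+g(m)$ increases with $m$, we can choose $t_0$ so that

$$h(y)\le\sum_{t\ge1}\min\{m_t+g(m_t),2N_{\rm r}\}+c\log\lambda.$$

Finally, subtract the lower bound on $h(y|x)$ provided by (9), and note that

$$\min\{m+g(m),2N_{\rm r}\}-\min\{m,2N_{\rm r}\}=D_s(m).$$

Averaging over the profile proves (10).

## Appendix E: Proof of the Lower Bound in (12)

We may assume that $D=D(m)\ge1$. The event $\|x\|>M$ has probability at most $LS^{-1/3}$. Since $I(x;y)$ is at least the probability of $\|x\|\le M$ times the mutual information conditioned on this event, it suffices to prove the bound under this conditioning.

Write $x=\sqrt S\,\mathsf Bw$, where $\mathsf B$ is a fixed real-linear bijection from $\mathbb R^{2d}$ onto $\mathcal T_{\mathcal A}$, and $w$ is standard Gaussian before the conditioning. For $l\in\mathcal A$, put $\vartheta_l=\arg a_{K,l}-\arg x_l$. By (30), the vector $V=(w,\vartheta)$ satisfies $\mathrm{KL}(V\Vert\mu)\le c\log\lambda$. Define the polynomial map

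$$\Psi(V)=\sum_{l\in\mathcal A}(\mathsf Bw)_l\,e^{j\vartheta_l}v_l.$$

By (7),

$$\mathrm E\|y-\sqrt S\,\Psi(V)\|^2\le\lambda^c. \tag{32}$$

Consider the point $w$ for which $\mathsf Bw$ is given by (11) with the constant polynomial $1$. There, the range of the derivative of $\Psi$ consists of the vectors

$$\sum_{l\in\mathcal A}u_le^{j\vartheta_l}(f_l+j\psi_l)v_l$$

where $\psi\in\mathbb R^{\mathcal A}$ is arbitrary and $f_l$ is a real trigonometric polynomial of degree less than $d$ evaluated at $2\pi l/L$.

Such polynomials interpolate arbitrary values at any $2d-1$ distinct points. Choose $\mathcal A_0\subset\mathcal A$ with $|\mathcal A_0|=D\le2d-1$, and a subspace $\mathcal F$ of the vectors $f$ that restricts bijectively to $\mathcal A_0$. Since $m+D\le2N_{\rm r}$, Lemma 4 shows that the derivative of $\Psi$ has rank at least $k=m+D$ at some point.

Hence, there are $k$ real components $\Psi_1$ of $\Psi$ and $k$ coordinates $V_1$ of $V$ whose Jacobian determinant is a nonzero polynomial. We have $h(V_1|V_2)=h(V)-h(V_2)\ge-c\log\lambda$. Thus, (17) and (18) give $h(\Psi_1(V))\ge-c\log\lambda$. By (15) and (32),

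$$H([y])\ge h\big(\sqrt S\,\Psi_1(V)\big)-c\log\lambda\ge\frac{m+D}2\log S-c\log\lambda.$$

On the other hand, quantize each $\vartheta_l$ into $\lceil\sqrt S\rceil$ equal arcs. By (32), these arcs and $x$ determine $y$ with mean squared error at most $\lambda^c$. Therefore,

$$H([y]\,|\,x)\le\frac m2\log S+c\log\lambda.$$

The claim follows from $I(x;y)\ge H([y])-H([y]\,|\,x)$.

## Appendix F: Proof of the Lower Bound in (14)

We signal with the logarithm of the amplitude, as is done for fading channels in [23]. Let $x=2^tx_0$, where $x_0\in\mathcal T$ is a single tone with entries of unit modulus and $t$ is uniform on $[0,(1/2)\log S]$. Then $\|x\|^2\le LS\le M^2$.

Given $t$, the vector $y'=2^{-t}y$ has second moment at most $c$. Since $L\ge2N_{\rm r}$, Lemma 2 gives $h(y')\ge-c\log\lambda$. The relative entropy of $y'$ with respect to the standard Gaussian law is therefore at most $c\log\lambda$.

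Applying (17) to the polynomial $\|y'\|^2$, and using the second-moment bound for large values of $\|y'\|$, we obtain $\mathrm E\big|\log\|y\|-t\big|\le c\log\lambda$. A real random variable with mean absolute value $A$ has entropy at most $\log(2eA)$. Hence,

$$I(x;y)\ge h(t)-h(t-\log\|y\|)\ge\log\log S-\log\log\log S-c.$$
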